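# A Short Proof of the Homophily Guarantee for Graph Reconstruction under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks benefit from homophily, so a private reconstruction of a graph should retain the number of edges within and between classes. The core theorem of Xie et al. (ECML PKDD 2025) bounds the expected error in these counts for their method, HPGR. Its proof changes the labels one node at a time and relies on a normal law for the estimator, which holds only approximately under Laplace noise. We give a short, self-contained proof with the same constants. One identity expresses the error as two label terms and two noise terms. The label terms are bounded edge by edge. The noise terms are bounded entry by entry, and the AM–GM inequality removes the estimator's weights, so the distribution of the estimator is never needed. The proof involves no approximation and covers hard and soft pseudo labels for every graph size.

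**Keywords:** Differential privacy · Homophily · Laplace mechanism.

## 1 Introduction

When the edges of a network are stored on its users' devices, a server has to collect them before it can train a graph neural network (GNN). Local differential privacy (LDP) protects this collection by having each user randomize their report. The noise can also hide homophily, the preference of nodes for neighbors of their own class.

Suppose, for instance, that a messaging service sorts its users into interest groups using their public profiles. Each user reports a noisy count of their contacts in each group, and the server estimates how many links join each pair of groups. The estimate has two sources of error: some users are placed in the wrong group, and every report is perturbed.

Xie et al. [10] build their Homophily-Preserving Graph Reconstruction (HPGR) on this query. Their Theorem 5, which they designate as their core theorem, controls both errors. Their proof, the only one we know of, draws on two auxiliary theorems. One of these assigns a normal distribution to a weighted sum of Laplace variables.

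In this paper, we prove the same theorem directly from the definition of HPGR. The algorithm and the bound are due to Xie et al. Our contribution is the proof:

- We write the whole error as one matrix identity, which replaces the sequence of intermediate labelings in the original argument.
- We bound the two halves of the symmetrized noise separately. This already gives the stated constant, and it requires neither the law of the estimator nor independence between its halves.
- We work with the Laplace noise itself. The only probabilistic input is a classical first-moment estimate, which we derive within the proof.

## 2 PRELIMINARY

### 2.1 Problem statement

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of an undirected graph whose nodes fall into $c$ classes. We index nodes by $u,v$ and classes by $i,j$. For a matrix $X$, we write $X_u$ for its $u$-th row and $|X|_1$ for the sum of the absolute values of its entries. This norm is denoted $|X|_{1,1}$ in [10], and transposition leaves it unchanged.

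A *classification matrix* is an $n\times c$ matrix whose rows are probability vectors. Hard labels correspond to one-hot rows. The true labels form a classification matrix $C_{true}$. The server's pseudo labels form another, $C_{ps}$, which we abbreviate to $C$. They are fixed before the query, and all expectations are over the noise in the responses. Table 1 collects the notation.

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $A$ | adjacency matrix | $\mathbf d_u=\sum_v A_{uv}$ | degree of node $u$ |
| $C_{true}$ | true labels | $C=C_{ps}$ | pseudo labels |
| $n_i=\sum_u C_{ui}$ | cluster size, with $\sum_i n_i=n$ | $\epsilon_d>0$ | budget of the degree query |
| $M_{true},\ \tilde M$ | true and estimated connection matrices | $\Pi$ | reconstructed prior |

Table 1: Notation

### 2.2 Homophily in graphs

The cluster connection matrix $M_{true}=C_{true}^\top AC_{true}$ counts the links within and between classes. The homophily score in [10], adapted from [7], is a function of this matrix. Xie et al. therefore measure the loss of homophily by $E|M_{true}-\tilde M|_1$, where $\tilde M$ is the server's estimate.

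## 3 METHODS

We recall the two stages of HPGR [10] that enter the theorem. Its randomized response and Bayesian update do not affect $\tilde M$ or $\Pi$.

### 3.1 Degree vector collection under LDP

Node $u$ perturbs each coordinate of $A_uC$ with Laplace noise of scale $1/\epsilon_d$. The server receives

$$\tilde D=AC+\frac{1}{\epsilon_d}L, \tag{1}$$

where the entries of $L\in\mathbb R^{n\times c}$ are independent with density $\frac12e^{-|x|}$.

### 3.2 Graph reconstruction

**Cluster connection matrix.** The server forms $B=C^\top\tilde D$ and symmetrizes it:

$$\tilde M_{ij}=\frac{n_jB_{ij}+n_iB_{ji}}{n_i+n_j}. \tag{2}$$

This is called the maximum likelihood estimate in [10]. We use only its formula.

**Prior.** Let $Q$ be the diagonal matrix of noisy degrees, $Q_{uu}=\sum_j\tilde D_{uj}$. In matrix form, Algorithm 2 of [10] returns

$$\Pi=QCR^{-1}\tilde MR^{-1}C^\top Q,\qquad R=C^\top QC. \tag{3}$$

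This definition presupposes that $C$ has rank $c$, since otherwise $R$ is always singular. That condition is also sufficient. It gives $n_i>0$ for every $i$, and it makes $\det R$ a nonzero polynomial in the $Q_{uu}$, as one sees by setting $Q=I$. The $Q_{uu}$ have a joint density, so $R$ is invertible almost surely.

## 4 Utility analysis

We first state and prove the homophily guarantee, and then compare the argument with the original one.

### 4.1 Homophily analysis

**Theorem 1** (Xie et al. [10, Theorem 5])**.** *For $\tilde M$ and $\Pi$ given by Equations 1–3,*

$$
\begin{aligned}
E|M_{true}-\tilde M|_1&=E\big|C_{true}^\top AC_{true}-C^\top\Pi C\big|_1\\
&\le\frac{2c}{\epsilon_d}\sqrt{\frac{cn}{\pi}}+2\sum_{u=1}^n|C_{true,u}-C_u|_1\,\mathbf d_u .
\end{aligned} \tag{4}
$$

*Proof.* The equality holds because $C^\top\Pi C=RR^{-1}\tilde MR^{-1}R=\tilde M$. Put

$$\Delta=C_{true}-C,\qquad N=C^\top L,\qquad K_{ij}=\frac{n_j}{n_i+n_j}N_{ij}.$$

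We have $B=C^\top AC+N/\epsilon_d$, and the averaging in Equation 2 leaves the symmetric matrix $C^\top AC$ unchanged. Hence

$$M_{true}-\tilde M=\Delta^\top AC_{true}+(\Delta^\top AC)^\top-\frac{K+K^\top}{\epsilon_d}. \tag{5}$$

For the label terms, let $Y$ be $C_{true}$ or $C$. Each row of $Y$ has norm $1$, so

$$|\Delta^\top AY|_1\le\sum_{u,v}A_{uv}|\Delta_u|_1|Y_v|_1=\sum_u|\Delta_u|_1\,\mathbf d_u. \tag{6}$$

For the noise terms, fix $i$ and $j$. Take $W_u$ exponential with mean $1$ and $G_u$ standard normal, all independent. We may write $L_{uj}=\sqrt{2W_u}\,G_u$, since both sides have characteristic function $Ee^{-t^2W_u}=1/(1+t^2)$. Given the $W_u$, the sum $N_{ij}=\sum_uC_{ui}L_{uj}$ is a centered normal variable with variance $2\sum_uC_{ui}^2W_u$. Using $E|G_u|=\sqrt{2/\pi}$, Jensen's inequality and $C_{ui}^2\le C_{ui}$, we get

$$E|N_{ij}|=\frac{2}{\sqrt\pi}\,E\sqrt{\sum_uC_{ui}^2W_u}\;\le\;2\sqrt{\frac{n_i}{\pi}}. \tag{7}$$

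The AM–GM and Cauchy–Schwarz inequalities now give

$$E|K|_1\le\sum_{i,j}\frac{2\sqrt{n_in_j}}{n_i+n_j}\sqrt{\frac{n_j}{\pi}}\;\le\;c\sum_j\sqrt{\frac{n_j}{\pi}}\;\le\;c\sqrt{\frac{cn}{\pi}}. \tag{8}$$

Apply the triangle inequality to Equation 5, using each of Equations 6 and 8 twice. ∎

The leading constant cannot be lowered uniformly in $c$. For $c=1$, the error is $|\sum_uL_{u1}|/\epsilon_d$. By the central limit theorem and the bounded second moments of $n^{-1/2}\sum_uL_{u1}$, its mean is asymptotic to $(2/\epsilon_d)\sqrt{n/\pi}$, which is the right side of Equation 4. This also explains why Equation 7 is needed. Bounding the mean error by the standard deviation would give $\sqrt{2n}/\epsilon_d$, which is too large.

The proof uses only that $A$ is symmetric and nonnegative, so it also establishes the following extension.

**Corollary 1.** *Equation 4 holds for undirected graphs with nonnegative edge weights and self-loops, where $\mathbf d_u=\sum_vA_{uv}$.*

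### 4.2 Comparison with the original proof

Both proofs separate misclassification from noise, and that division comes from [10]. They differ in how each part is handled.

**Label error.** The original proof passes from $C$ to $C_{true}$ one row at a time. At each step it expands the change into three terms and removes the quadratic one using $A_{uu}=0$. It then accumulates the $n$ steps. Equation 5 has no separate quadratic term and no intermediate labelings, so this part reduces to Equation 6.

**Noise error.** The original proof invokes Theorem 2 of [10], which gives $\tilde M_{ij}$ a normal law. It integrates that law and then estimates $\sum_{i,j}\sqrt{n_in_j/(n_i+n_j)}$. The normal law is not exact. Already for $c=1$, the error has characteristic function $(1+t^2/\epsilon_d^2)^{-n}$.

Completing that route requires a comparison like Equation 7 in addition to the variance of the symmetrized estimator. The variance has two cases, because $B_{ij}$ and $B_{ji}$ are independent for $i\ne j$ and identical for $i=j$. Our proof omits this computation. It treats all entries alike, and the weights disappear through $2\sqrt{n_in_j}\le n_i+n_j$.

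**Reconstruction.** The original proof cites Theorem 3 of [10] for $C^\top\Pi C=\tilde M$. Once the algorithm is written as Equation 3, this is a cancellation.

## 5 RELATED WORK

**Private collection of graph structure.** Noisy counts of neighbors in each group are used for LDP graph synthesis in LDPGen [8], and for link-private node classification in LPGNet [5]. Blink [13] combines a prior fitted to noisy degrees with randomized adjacency lists. HPGR [10] adopts this Bayesian scheme with a prior that extends the degree-corrected block model [4], and Zhang et al. [12] also build a prior from degree vectors. More recently, HoGS [11] derives its prior from feature similarity, and Rutter et al. [9] privately release indices of connectedness between groups. These last two works analyze mechanisms different from the one considered here.

**Sums of Laplace variables.** The representation of a Laplace variable as a normal variable with random variance is classical [1], and Equation 7 is not new. It is a case of the sharp moment bounds for Gaussian mixtures that follow from Averkamp and Houdré [2, Proposition 2.6] and Eskenazis, Nayar and Tkocz [3, Theorem 3]. Li and Tkocz [6, Proposition 2 and Section 4.1] use the same conditioning, followed by Jensen's inequality, for higher moments. We borrow this idea, but the proof in Section 4.1 assumes none of these results.

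## 6 Conclusion

We have proved the homophily guarantee of HPGR with its original constants and for the Laplace noise that the mechanism actually adds. The proof consists of one identity for the error and three one-line estimates. It needs no distribution theory for the symmetrized estimator, and it applies unchanged to weighted graphs with self-loops.
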